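# A note on additivity and collapsibility in recursive models of contingency tables

Claude

*Autonomous unpublished manuscript*

SUMMARY

Kim and Kim gave two conditions, each necessary and sufficient for maximum likelihood fitting of a recursive model to commute with summation over one variable. We give a short, elementary proof of their theorem, for any directed acyclic graph and any categorical variables with at least two levels each. Collapsibility amounts to the additivity of a single rational function of the cell counts, and this function is additive exactly when its denominator cancels. The proof uses neither Markov equivalence nor a case analysis of the graph.

Some key words: Additive function; Directed acyclic graph; Estimate collapsibility; Maximum likelihood estimation; Removable node.

## 1 INTRODUCTION

When one variable of a contingency table is of no interest, we may fit a model and then sum over that variable, or sum first and fit a smaller model. The second route is cheaper and works with larger counts. Summation can distort associations, however (Simpson 1951), so we need to know when the two routes agree.

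Asmussen and Edwards (1983) answered this question for hierarchical log-linear models, and Frydenberg (1990a) for graphical interaction models. For recursive models the answer is due to Kim and Kim (2004, Theorem 3.2; journal version 2006), who gave one criterion in terms of the fitted probabilities and another in terms of the graph. Their 2004 proof treats terminal nodes separately and links the two criteria by a backward induction. For sufficiency it reverses arrows and invokes the characterization of Markov equivalence of Verma and Pearl (1990) and Frydenberg (1990b). For necessity it distinguishes three forbidden configurations, each of which calls for a suitable data set.

Xie and Geng (2009) studied the same property, under the name of estimate collapsibility, for more general families of distributions. Their approach, as presented by Deng et al. (2026, Section 2.2 and Lemma 1), also goes through Markov equivalence. It rests on a non-triviality condition, which includes the existence of a faithful distribution and of data for which certain estimates fail to collapse.

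Our aim is to prove the theorem of Kim and Kim from the formula for the estimate alone. Cut the table into layers $n^1,\dots,n^r$, one for each level of the variable to be removed. Up to a common factor, the two routes give

$$\varphi(n^1)+\cdots+\varphi(n^r)\qquad\text{and}\qquad \varphi(n^1+\cdots+n^r)$$

for one and the same ratio $\varphi$ of products of linear forms. If the denominator of $\varphi$ cancels, then $\varphi$ is linear and the routes agree. Otherwise the first expression has a pole which the second lacks.

We have not met this argument elsewhere, but two ingredients are borrowed. The chain of equalities (A.1) that links the two criteria is taken from Kim and Kim; each equality says that an arrow is covered in the sense of Chickering (1995). The view of the estimate as a ratio of products of linear forms is familiar from algebraic statistics (Huh 2014; Duarte, Marigliano and Sturmfels 2021). No result of these papers is assumed.

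Section 2 fixes the notation. Section 3 states the main result, Theorem 3.2, with two examples. Section 4 deals with tables for which the estimate need not be unique, and Section 5 closes with some remarks. The proofs are in the Appendix.

## 2 TERMINOLOGY AND NOTATION

Let $\mathcal G=(V,E)$ be a finite directed acyclic graph. We fix an ordering of $V$ in which every arrow points from an earlier node to a later one. Two nodes are *adjacent* if an arrow joins them. The sets of parents and children of $u$ are $pa(u)$ and $ch(u)$, and

$$fa(u)=pa(u)\cup\{u\},\qquad clan(u)=fa(u)\cup\bigcup_{w\in ch(u)}fa(w).$$

The sets $fa(u)$ are distinct, because $u$ is the last member of $fa(u)$. Deleting a node $v$ and its arrows gives the graph $\mathcal G_{(v)}$.

Each node $u$ carries a variable $X_u$ with a finite set $\mathcal X_u$ of at least two levels. For $A\subseteq V$ put $\mathcal X_A=\prod_{u\in A}\mathcal X_u$. A *table* $n$ assigns a nonnegative integer to every cell $x\in\mathcal X_V$. Its marginal counts are written $n_A(x_A)$, so that $n_\emptyset$ is the total count. The table is *positive* if no cell is empty, and *regular* if no count $n_{pa(u)}(x_{pa(u)})$ is zero. Positive tables are regular.

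## 3 COLLAPSING OVER ONE VARIABLE

The recursive model $\mathcal G$ consists of the distributions $\prod_{u\in V}q_u(x_u\mid x_{pa(u)})$, where the $q_u$ are arbitrary conditional distributions. Its likelihood is a product of multinomial likelihoods with unrelated parameters, one for each $u$ and $x_{pa(u)}$. For a regular table the maximum likelihood estimate (MLE) is therefore given by the standard formula (Lauritzen 1996)

$$\widehat P_{\mathcal G}(x)=\prod_{u\in V}\frac{n_{fa(u)}(x_{fa(u)})}{n_{pa(u)}(x_{pa(u)})}.\tag{1}$$

In (1), cancel pairs of factors indexed by the same set, one from the numerator and one from the denominator, until no such pair is left. Following Kim and Kim, we call the sets remaining in the numerator *f-cliques* and those remaining in the denominator *f-separators*. The latter are listed with repetition. By construction, no f-clique equals an f-separator.

Given a node $v$ with levels $1,\dots,r$, write a cell as $x=(y,j)$, where $y\in\mathcal X_{V\setminus\{v\}}$ and $j$ is the level of $X_v$. The *layers* of $n$ are the tables $n^j(y)=n(y,j)$, and the *collapsed table* is $n^+=n^1+\cdots+n^r$. If $n$ is regular for $\mathcal G$, then $n^+$ is regular for $\mathcal G_{(v)}$, and we write $\widehat P_{\mathcal G_{(v)}}$ for the MLE computed from it.

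**Definition 3.1.** *The node $v$ is* removable *from $\mathcal G$ if*

$$\sum_{j=1}^r\widehat P_{\mathcal G}(y,j)=\widehat P_{\mathcal G_{(v)}}(y)\tag{2}$$

*for every cell $y$ and every regular table, that is, every table for which (1) is defined.*

**Theorem 3.2** (Kim and Kim). *Let $v$ be a node of a recursive model $\mathcal G$ whose variables each have at least two levels. Each of the conditions below implies the other two.*

(i) *Exactly one f-clique contains $v$.*

(ii) *Any two distinct nodes of $clan(v)$ that are not both in $pa(v)$ are adjacent.*

(iii) *$v$ is removable from $\mathcal G$.*

Proof: Given in the Appendix.

The proof shows slightly more: (i) follows as soon as (2) holds at one fixed cell $y$ for all positive tables. The function $\varphi$ of the Introduction is the part of (1) that involves $v$, regarded as a function of one layer. Here are two instances.

**Example 3.3.** Take the graph $2\leftarrow1\rightarrow3$ and $v=1$. The factors of (1) that involve node 1 reduce to $n_{\{1,2\}}n_{\{1,3\}}/n_{\{1\}}$. For a two-way table $m$ on the nodes 2 and 3, then,

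$$\varphi(m)=\frac{m_{\{2\}}(y_2)\,m_{\{3\}}(y_3)}{m_\emptyset}.$$

Let the variables be binary, let $y$ be the upper left cell, and take

$$n^1=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad n^2=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Then $\varphi(n^1)+\varphi(n^2)=14/5$, whereas $\varphi(n^+)=25/9$. Node 1 is not removable. □

**Example 3.4.** For the graph $1\rightarrow3\leftarrow2$ and $v=1$ we have

$$\varphi(m)=\frac{m_\emptyset\, m(y)}{m_{\{2\}}(y_2)}.$$

The same layers now give $16/3$ and $27/5$, so node 1 is again not removable. If the arrow $1\rightarrow2$ is added, the denominator cancels and $\varphi(m)=m(y)$. This function is additive, and node 1 becomes removable. □

## 4 COLLAPSING A TABLE WITH EMPTY MARGINS

If a table is not regular, (1) contains a ratio $0/0$ and there may be several MLEs. The next result, which is not needed for Theorem 3.2, shows that admitting such tables leaves the class of removable nodes unchanged.

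**Theorem 4.1.** *Suppose that $v$ satisfies the conditions of Theorem 3.2. For every nonzero table $n$, the marginals on $V\setminus\{v\}$ of the MLEs under $\mathcal G$ are precisely the MLEs under $\mathcal G_{(v)}$ for $n^+$.*

Proof: Given in the Appendix.

## 5 CONCLUDING REMARKS

Both the sufficiency and the necessity of condition (i) are read off from one equation, (A.2) below. The graph enters only in translating (i) into (ii), and terminal nodes need no separate treatment. For necessity, one family of tables serves for every graph: a free first layer, with ones in all other cells.

The argument depends on each factor of (1) being a count either in one layer or in the collapsed table. This is in general false when several variables are summed out at once, and we have not addressed that problem.

## APPENDIX: Proofs of Theorems 3.2 and 4.1

### Proof of Theorem 3.2

Let $v_0=v$, and let $v_1,\dots,v_k$ be the children of $v$ in order, where $k\ge0$. The sets in (1) that contain $v$ are $fa(v_0),\dots,fa(v_k)$ in the numerator and $pa(v_1),\dots,pa(v_k)$ in the denominator. Since equal sets cancel in pairs, $v$ lies in $s+1$ f-cliques $C_0,\dots,C_s$ and in $s$ f-separators $S_1,\dots,S_s$, for some $s\ge 0$. Condition (i) says that $s=0$.

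*Equivalence of (i) and (ii).* If $s=0$, each of $pa(v_1),\dots,pa(v_k)$ cancels against a different $fa(v_h)$. When $pa(v_i)=fa(v_h)$, the node $v_h$ is a parent of $v_i$, so $h<i$. Taking $i=1,2,\dots$ in turn forces $h=i-1$. Thus (i) holds if and only if $pa(v_i)=fa(v_{i-1})$ for $1\le i\le k$, that is,

$$pa(v_i)=pa(v)\cup\{v_0,\dots,v_{i-1}\}\qquad(1\le i\le k).\tag{A.1}$$

Under (A.1), $clan(v)=pa(v)\cup\{v_0,\dots,v_k\}$ and every $v_i$ is adjacent to all earlier members of this set, which gives (ii). Under (ii), every other member of $clan(v)$ is adjacent to $v$, so again $clan(v)=pa(v)\cup\{v_0,\dots,v_k\}$. This set contains the parents of $v_i$, and all its members other than $v_i$ are adjacent to $v_i$. The parents of $v_i$ are therefore exactly the members that precede it, which is (A.1).

*Equivalence of (i) and (iii).* Fix a cell $y$. For $A\subseteq V$ and a table $m$ on $\mathcal X_{V\setminus\{v\}}$, let $\ell_A(m)$ be the sum of $m(z)$ over the cells $z$ that agree with $y$ on $A\setminus\{v\}$. Distinct sets containing $v$ give distinct linear forms $\ell_A$, because a node $u\neq v$ lies outside $A$ exactly when some cell in the sum differs from $y$ at $u$. Put

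$$F=\prod_{i=0}^s\ell_{C_i},\qquad D=\prod_{i=1}^s\ell_{S_i},\qquad \varphi=F/D .$$

At the cell $(y,j)$, the count $n_A$ equals $\ell_A(n^j)$ if $v\in A$, and $\ell_A(n^+)$ if $v\notin A$. Let $R$ be the part of (1) formed by the sets that do not contain $v$. It does not depend on $j$, and

$$\widehat P_{\mathcal G}(y,j)=R\,\varphi(n^j),\qquad 
\widehat P_{\mathcal G_{(v)}}(y)=\prod_{u\in V}\frac{\ell_{fa(u)}(n^+)}{\ell_{pa(u)}(n^+)}=R\,\varphi(n^+).$$

The product here is (1) for $\mathcal G_{(v)}$, with an extra factor for $u=v$ that equals 1. So (2) reads

$$R\,\{\varphi(n^1)+\cdots+\varphi(n^r)\}=R\,\varphi(n^1+\cdots+n^r).\tag{A.2}$$

If $s=0$, then $\varphi=\ell_{C_0}$ is linear and (A.2) holds. This proves (iii).

Conversely, assume (A.2) for all positive tables; for these, $R>0$. Let $n^1=m$ be any positive table, and let each of the other layers be the table $e$ of ones. With $c=(r-1)e$ and $K=(r-1)\varphi(e)$ we obtain $\varphi(m)=\varphi(m+c)-K$, or

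$$F(m)\,D(m+c)=D(m)\,\{F(m+c)-K\,D(m+c)\}.$$

This holds whenever the entries of $m$ are positive integers, so it is an identity of real polynomials in those entries.

Suppose that $s\ge1$. The linear form $\ell_{S_1}(m)$ divides the right side and, being irreducible, divides a factor of the left side. It does not divide $D(m+c)$, which is positive at $m=0$. Hence it divides some $\ell_{C_i}(m)$. Both forms have coefficient 1 at $m(y)$, so they are equal, and $S_1=C_i$. But no f-separator equals an f-clique. Therefore $s=0$. □

### Proof of Theorem 4.1

By the factorization of the likelihood, the MLEs are the products $\prod_u q_u$ in which $q_u(\cdot\mid x_{pa(u)})$ is the empirical conditional distribution when $n_{pa(u)}(x_{pa(u)})>0$, and is arbitrary otherwise. Let $B=\{v_0,\dots,v_k\}$. For $u\notin B$, the permitted factors $q_u$ are the same in the two models and do not involve $x_v$.

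The other factors can be chosen separately for each value of $x_{pa(v)}$, so fix such a value. By (A.1), $\prod_{u\in B}q_u$ is the chain-rule expansion of a distribution $Q$ on $\mathcal X_B$. If $n_{pa(v)}(x_{pa(v)})>0$, then $Q$ is the empirical distribution of $X_B$ given $x_{pa(v)}$, since an arbitrary factor occurs only after a zero factor. If $n_{pa(v)}(x_{pa(v)})=0$, then $Q$ can be any distribution.

The same description holds in $\mathcal G_{(v)}$ with $B\setminus\{v\}$ in place of $B$. Summation over $x_v$ takes the empirical distribution to the empirical distribution, and maps the set of all distributions on $\mathcal X_B$ onto the set of all distributions on $\mathcal X_{B\setminus\{v\}}$. The two sets of estimates therefore coincide. □

## REFERENCES

Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567-578.

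Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87-98.

Deng, Y., Sun, Y., Li, Z., and Liu, H. (2026). Estimate collapsibility of causal effects in completed partial DAGs via strong d-convex hulls. arXiv:2606.08941.

Duarte, E., Marigliano, O., and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* **27**, 135-154.

Frydenberg, M. (1990a). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790-805.

Frydenberg, M. (1990b). The chain graph Markov property. *Scand. J. Statist.* **17**, 333-353.

Huh, J. (2014). Varieties with maximum likelihood degree one. *J. Algebr. Stat.* **5**, 1-17.

Kim, S.-H. and Kim, S.-H. (2004). A note on collapsibility in recursive graphical models of contingency tables. Research Report 04-17, Korea Advanced Institute of Science and Technology.

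Kim, S.-H. and Kim, S.-H. (2006). A note on collapsibility in DAG models of contingency tables. *Scand. J. Statist.* **33**, 575-590.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Simpson, E. H. (1951). The interpretation of interaction in contingency tables. *J. Roy. Statist. Soc. Ser. B* **13**, 238-241.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 220-227.

Xie, X. and Geng, Z. (2009). Collapsibility for directed acyclic graphs. *Scand. J. Statist.* **36**, 185-203.
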